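# Robust Learning of Shallow Neural Networks from Passive Samples without Conditioning Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider shallow networks of any polynomial width with tanh, logistic, softplus or SiLU activation. An upper bound on a Gram matrix limits how many neurons point in nearly the same direction. We assume no lower bound on any singular value, on the distance between neurons, or on the output weights, so neurons may collide and cancel. We prove that these networks can be learned in polynomial time from passive samples of an unknown input distribution, provided that it satisfies a Poincaré inequality and a dimension-free smoothness condition. The labels may be arbitrary: for every fixed $\gamma>0$, the error is at most $1+\gamma$ times that of the best network, plus $\varepsilon$. As consequences, we identify all parameters under inverse polynomial separation, and we learn gated layers with arbitrary linear factors. The proof is a bootstrap that alternates least squares with a robust search for rank-one matrices in a subspace.

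**AMS subject classification:** 68T07, 68Q32, 15A69, 41A63

## 1 Introduction and main results

### 1.1 Introduction

Fornasier, Vybíral and Daubechies [FVD] identify a sum of ridge functions $\sum_i g_i(\langle a_i,x\rangle)$ by approximating the span of the matrices $a_i\otimes a_i$ and searching it for rank-one elements. For passive samples their method has two prerequisites, which are common to moment methods. The density of the inputs must be known, since derivatives are obtained by integration by parts. The network must also be well conditioned, since the error bounds divide by smallest singular values.

Neither prerequisite is natural if the aim is to learn the function. The density of high-dimensional data is rarely available, and two almost identical neurons do not make a network more complex. For the standard smooth activations we remove both. The one geometric assumption that remains is an upper bound on the *crowding* of the weight directions. The exponent of the running time is governed by this bound, however many neurons there are.

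We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of vectors, tensors and linear maps, and $\|\cdot\|_{\rm op}$ for the spectral norm. The input $X\in\mathbb R^d$, $d\ge2$, has law $\mu$, and $\|h\|_\mu^2=\mathbb E\,h(X)^2$. The space of symmetric tensors of order $n$ is $S^n$, and $q(y)=\langle q,y^{\otimes n}\rangle$ for $q\in S^n$. The orthogonal projection onto $W$ is $P_W$. Distances between directions are measured by $\varrho(u,v)=\min_\pm\|u\pm v\|$. A *mixture of mass $\tau$* of a family of objects is their integral against a signed measure of total variation at most $\tau$.

### 1.2 Weak derivatives and tensor decompositions

We study networks

$$f(x)=\sum_{i=1}^m b_i\,\sigma(\langle w_i,x\rangle+\theta_i),\qquad a_i=w_i/\|w_i\|. \tag{1.1}$$

The weak derivative $\mathbb E\nabla^nf(X)$ is a linear combination of the tensors $a_i^{\otimes n}$. If the density is known, it can be estimated and decomposed [JSA, FVD]. For Gaussian inputs this gives polynomial-time algorithms at every polynomial width [ATV], again in terms of a smallest singular value.

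Much less is known when the density is unknown. The score estimator of [GMOV] converges at a rate whose exponent is of order $1/d$. The method of [GKLW] needs symmetric inputs, ReLU units and many outputs. Kernel methods [GK] learn sums of sigmoids under every distribution on the unit ball, whereas our inputs have norm of order $\sqrt d$. At that scale polynomial regression needs time $d^k$, with $k\to\infty$ as $\varepsilon\to0$.

The results without conditioning assumptions concern Gaussian inputs and ReLU units. For $m$ neurons, the exponents in [CDGKM, CN, DK] grow with $m$. Fully polynomial algorithms were found recently for positive output weights [DDWZ, Z], and for bias-free networks with boundedly many negative ones [FN]. We allow biases, arbitrary signs and polynomial width. To our knowledge, our theorem is new even for Gaussian inputs.

Several of our tools are borrowed.

- Comparing measures with few atoms through their moments, without separation, is standard for finite mixtures [HK, WY].
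- Poles were used to distinguish neurons by Fefferman [F].
- Random contraction of a tensor under spectral constraints comes from [MSS, SS].
- The convex constraint in Algorithm 4.3 is a sum-of-squares relaxation in the style of [BBHKSZ].
- The function (4.2) is a regularized Christoffel function [PBV].
- Least squares over tangent features attached to a list of directions also appears in [Z].

### 1.3 Outline of the approach

1. (**Clusters**) The neurons split into clusters of bounded size. At a fixed tensor order, different clusters are nearly orthogonal, whatever happens inside them (Section 2).
2. (**Weak derivatives**) We cannot differentiate $f$ without the density, but we can differentiate a fitted function $\hat f$. Its weak derivatives are within $C\|f-\hat f\|_\mu$ of those of $f$ (Section 3).
3. (**Identification of directions**) From them we compute a list of directions. Each neuron is located as accurately as its visibility above the error permits (Section 4).
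4. (**Recovering the network**) Taylor expansions at the listed directions represent the visible neurons. Polynomials of constant degree capture all but an arbitrarily small fraction of what is left (Section 5).
5. (**Bootstrap**) Least squares over these features therefore improves the fit by a fixed factor, and we repeat (Section 6).

The idea of iterating a step of fixed accuracy is suggested by the bootstrap whitening that was observed numerically in [FVD].

### 1.4 Main result of the paper

We call a smooth function $\sigma$ *admissible* if some derivative $\sigma^{(l_0)}$ has the following properties. It is even or odd. It extends meromorphically to $\mathbb C$, with poles exactly at the odd multiples of a nonzero imaginary number. It decays exponentially in a strip around $\mathbb R$. The functions $\tanh t$, $1/(1+e^{-t})$, $\log(1+e^t)$ and $t/(1+e^{-t})$ are admissible, and so are their antiderivatives.

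For an integer $K\ge2$ and $B\ge1$, let $\mathcal N(K,B)$ be the set of networks (1.1), of any width, with

$$K^{-1}\le\|w_i\|\le K,\qquad|\theta_i|\le K,\qquad|b_i|\le B,\tag{1.2}$$

$$\big\|(\langle a_i,a_j\rangle^K)_{i,j=1}^m\big\|_{\rm op}\le K.\tag{1.3}$$

By the Schur product theorem, raising the exponent does not increase the norm in (1.3). Thus the crowding condition (1.3) holds for any $K$ neurons, and whenever $\|(a_1|\dots|a_m)\|_{\rm op}^2\le K$. By Gershgorin's theorem it holds with high probability for $d^s$ random directions, if $K>2s$ and $d$ is large. The norm is subadditive under sums of networks, regardless of their relative position. Taking traces shows that $m\le Kd^K$.

Fix a sequence $\beta=(\beta_n)$. We assume that, for all smooth $h$ whose derivatives grow polynomially,

$$\|\mathbb EX\|\le K,\qquad\operatorname{Var}h(X)\le K\,\mathbb E\|\nabla h(X)\|^2,\tag{D1}$$

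$$\|\mathbb E\nabla^nh(X)\|\le\beta_n\|h\|_\mu\qquad(n\ge1).\tag{D2}$$

The main example is $X=Z+\alpha G$, where $G$ is an independent standard Gaussian vector and $Z$ has bounded mean and Poincaré constant. Here $Z$ may be strongly log-concave, uniform on a cube, or an unknown Lipschitz image of a Gaussian. Gaussian integration by parts and Bessel's inequality give (D2) with $\beta_n=\alpha^{-n}\sqrt{n!}$.

**Theorem 1.1.** *Fix an admissible $\sigma$, the parameters $K,\beta$, and $\gamma\in(0,1)$. There are a constant $C_0$ and a randomized algorithm with the following property. Let $(X,Y)$ have any distribution that satisfies (D1), (D2) and $\mathbb EY^4\le B^4$, and put $f_*(x)=\mathbb E[Y\mid X=x]$. Given $B$, $\varepsilon\in(0,1)$ and independent copies of $(X,Y)$, the algorithm uses at most $(dB/\varepsilon)^{C_0}$ samples and operations. With probability at least $1-\varepsilon$ it returns an explicit function $\hat f$ with*

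$$\|\hat f-f_*\|_\mu\le(1+\gamma)\inf_{f\in\mathcal N(K,B)}\|f-f_*\|_\mu+\varepsilon.$$

Colliding neurons cannot be told apart, but inverse polynomial separation is enough for identification.

**Corollary 1.2.** *Suppose that $f_*\in\mathcal N(K,B)$, with $|b_i|\ge\varepsilon$ and $\varrho(a_i,a_j)\ge\varepsilon$ for $i\ne j$. Then $m$ and all parameters can be recovered within $\varepsilon$, in time polynomial in $dB/\varepsilon$ and with probability at least $1-\varepsilon$. The recovery is up to permutation and the symmetry $(b_i,w_i,\theta_i)\mapsto(\pm b_i,-w_i,-\theta_i)$.*

Collisions also produce the gated units GLU and SwiGLU.

**Corollary 1.3.** *Theorem 1.1 also holds for the functions $\sum_i\langle z_i,x\rangle\,\sigma(\langle w_i,x\rangle+\theta_i)$, where $w_i,\theta_i$ satisfy (1.2) and (1.3), and the $z_i$ are arbitrary vectors with $\|z_i\|\le B$.*

**Remark 1.** The exponent $C_0$ is large, and one step obtains it by compactness. Some growth with $K$ is to be expected: any $K$ neurons satisfy (1.3), and correlational query lower bounds $d^{\Omega(K)}$ are known for $K$ neurons [DKKZ]. The output $\hat f$ is a sum of ridge functions with polynomial factors and need not belong to $\mathcal N(K,B)$. The proof does not cover ReLU, since three ReLUs can form an arbitrarily narrow bump.

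From now on we fix $f\in\mathcal N(K,B)$ and put $M=2K$. Constants $C$ depend only on $\sigma,K,\beta$, and never on $\gamma$. The exponents of polynomial bounds may also depend on $\gamma$. We count real arithmetic operations and describe spectral decompositions and convex programs as exact. They can be solved to any inverse polynomial accuracy in polynomial time [GLS], and the estimates leave room for such errors.

## 2 Clusters of neurons

### 2.1 Measures with few atoms

The coefficients of colliding neurons say little about the size of their sum, so we use moments instead. For a signed measure $\nu$ with at most $M$ atoms in a Euclidean space, write $\nu(h)=\int h\,d\nu$ and

$$\|\nu\|_*=\max_{0\le l<M}\|\nu(y^{\otimes l})\|.$$

**Lemma 2.1.** *Suppose that the atoms of $\nu$ have norm at most $C$. Then $h\mapsto\nu(h)$ is a mixture of mass $C\|\nu\|_*$ of functionals $h\mapsto\partial_{e_1}\cdots\partial_{e_l}h(y)$. Here $l<M$, the $e_j$ are unit vectors, and $y$ lies in the convex hull of the atoms.*

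*Proof.* List the atoms as $y_0,\dots,y_{M-1}$, with repetitions if necessary. Integrating Kergin's formula (7.2) against $\nu$ gives

$$\nu(h)=\sum_{l<M}\int_{\Sigma_l}\Big\langle\nabla^lh\Big(\sum_{j\le l}t_jy_j\Big),N_l\Big\rangle dt,\qquad N_l=\nu\big((y-y_0)\otimes\dots\otimes(y-y_{l-1})\big).\tag{2.1}$$

Expanding the product gives $\|N_l\|\le C\|\nu\|_*$. Now expand $N_l$ in an orthonormal basis of the span of the atoms, which has dimension at most $M$. ∎

### 2.2 Near orthogonality

The operator $\sum_ia_i^{\otimes K}(a_i^{\otimes K})^T$ has the same norm as the Gram matrix in (1.3). Hence

$$\sum_i\langle a_i,e\rangle^{2K}\le K\qquad\text{for }\|e\|=1.\tag{2.2}$$

In particular, with $\Delta_0=(2K)^{-1/2}$,

$$\text{every $\varrho$-ball of radius $\Delta_0$ contains at most $M$ of the $a_i$.}\tag{2.3}$$

Put $\Delta_1=6^{-2M}\Delta_0$. Starting from singletons, merge two sets $c,c'$ of neurons as long as

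$$\varrho(c,c')<4\max(\operatorname{diam}c,\operatorname{diam}c',\Delta_1).$$

By induction, a set of $l$ neurons formed in this way has diameter at most $6^{l-1}\Delta_1$. The first set with more than $M$ elements would have at most $2M$, contrary to (2.3). Thus the final sets, called *clusters*, have at most $M$ elements and diameter below $1/100$. They are used only in the analysis.

Choose a direction $u_c$ from each cluster $c$. Replacing $(b_i,w_i,\theta_i)$ by $(\pm b_i,-w_i,-\theta_i)$, with the appropriate sign, changes $f$ by a polynomial of degree less than $l_0$ with polynomially bounded coefficients. The derivatives used below annihilate this polynomial, and our feature spaces contain it. We may therefore assume that $\|a_i-u_c\|\le\operatorname{diam}c$ for $i\in c$.

Let $\mathcal A_c^n=\operatorname{span}\{a_i^{\otimes n}:i\in c\}$ and $\tilde a_i=a_i/\langle a_i,u_c\rangle$. Every $T\in\mathcal A_c^n$ equals $\nu(y^{\otimes n})$ for a measure $\nu$ on the points $\tilde a_i$. Contracting with copies of $u_c$ shows that

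$$\|\nu\|_*\le\|T\|\qquad(n\ge M).\tag{2.4}$$

**Lemma 2.2.** *There is a constant $n_0\ge\max(M,l_0)$ such that, for all $n\ge n_0$ and $T_c\in\mathcal A_c^n$,*

$$\tfrac12\sum_c\|T_c\|^2\le\Big\|\sum_cT_c\Big\|^2\le2\sum_c\|T_c\|^2.$$

*Proof.* For $c\ne c'$ let $\kappa_{cc'}=\max_{i\in c,j\in c'}|\langle\tilde a_i,\tilde a_j\rangle|$. Both diameters are at most a quarter of $\varrho=\varrho(c,c')$, so

$$\kappa_{cc'}\le\frac{1-\varrho^2/2}{(1-\varrho^2/32)^2}\le1-\varrho^2/4\le1-4\Delta_1^2.$$

By (2.2), $\sum_{c'\ne c}\kappa_{cc'}^{2K}\le C$. On the two convex hulls we have $|\langle y,y'\rangle|\le\kappa_{cc'}$. Apply Lemma 2.1 to $\langle y,y'\rangle^n$ in each variable and use (2.4). For $n\ge2M$ this gives

$$|\langle T_c,T_{c'}\rangle|\le Cn^{2M}\kappa_{cc'}^{\,n-2M}\|T_c\|\,\|T_{c'}\|,$$

with $C$ independent of $n$. For all large $n$, these coefficients sum over $c'\ne c$ to at most $1/2$. ∎

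For $n\ge n_0$ let $\mathsf S:\bigoplus_c\mathcal A_c^n\to S^n$ be the summation map. The *dual map* $J_c^n$ is the restriction of $\mathsf S(\mathsf S^T\mathsf S)^{-1}$ to $\mathcal A_c^n$. Its transpose is the identity on $\mathcal A_c^n$ and vanishes on the other clusters. By Lemma 2.2,

$$\sum_cJ_c^n(J_c^n)^T\preceq2I,\qquad\sum_cP_{\mathcal A_c^n}\preceq2I.\tag{2.5}$$

Fix $r=2n_0$ and $\mathcal A=\operatorname{span}\{a_i^{\otimes r}:i\le m\}$. We regard the elements of $S^r$ as symmetric matrices of size $D=d^{r/2}$, so that $\mathcal A$ is spanned by rank-one matrices.

**Lemma 2.3.** *Every unit vector $u$ satisfies $\operatorname{dist}(u^{\otimes r},\mathcal A)\ge C^{-1}\min_i\varrho(u,a_i)^M$.*

*Proof.* We may assume that the distance is at most $1/16$. Write $P_{\mathcal A}u^{\otimes r}=\sum_cT_c$ and $\xi=u^{\otimes r/2}$. By (2.5),

$$\tfrac12\le\sum_c\langle\xi,T_c\xi\rangle\le\sum_c\|T_c\|\,\|P_{\mathcal A_c^{r/2}}\xi\|^2\le2\max_c\|T_c\|.$$

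Take $c$ with $\|T_c\|\ge1/4$ and put $J=J_c^{r/2}$. Since $\|J^T\xi\xi^TJ-T_c\|\le1/8$, we have $\|J^T\xi\|\ge1/3$. The form $Q=JJ^T\xi/\|J^T\xi\|$ has norm at most $\sqrt2$, vanishes at $a_i$ for $i\notin c$, and satisfies $Q(u)\ge1/3$.

For $i\in c$ choose a unit vector $e_i\perp a_i$ with $\langle e_i,u\rangle\ge\varrho(u,a_i)/\sqrt2$. The form

$$Q(y)\,\langle u,y\rangle^{r/2-|c|}\prod_{i\in c}\langle e_i,y\rangle$$

has norm at most $\sqrt2$ and is orthogonal to $\mathcal A$. Evaluating it at $u$ proves the claim. ∎

## 3 Weak derivatives

Write $p=(w,\theta)$, $\bar x=(x,1)$ and $g_p(x)=\sigma(\langle p,\bar x\rangle)$. We show that finitely many weak derivatives control a cluster, uniformly over all collisions.

**Lemma 3.1.** *There is a constant $n_1\ge2r$ with the following property. Let $\nu$ be a signed measure on at most $M$ parameters $(w,\theta)$ that satisfy (1.2) and whose weight vectors have pairwise nonnegative inner products. Then $F_\nu=\int g_p\,d\nu(p)$ satisfies*

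$$\|\nu\|_*\le C\max_{2r\le n\le n_1}\|\mathbb E\nabla^nF_\nu(X)\|.$$

*Proof. Step 1. Passage to a limit.* Only the marginal of $X$ on the span of the weights matters, so assume $d\le M$. If the lemma fails, there are measures $\nu_j$ with $\|\nu_j\|_*=1$ and laws $\mu_j$ satisfying (7.1) such that $\mathbb E_{\mu_j}\nabla^nF_{\nu_j}\to0$ for every $n\ge2r$.

Along a subsequence, $d$ is fixed, the atoms and the tensors $N_l$ of (2.1) converge, and $\mu_j$ converges weakly to a law $\mu$. By (7.1), the functions $p\mapsto\mathbb E_{\mu_j}\nabla^ng_p$ converge locally uniformly with all derivatives. By (2.1), the $\nu_j$ converge to a distribution of finite support. It is nonzero, because its moments are the limits of theirs.

Such a distribution is a combination of derivatives of point masses. Applied to $g_p$, it gives

$$F(x)=\sum_{i,l}Q_{il}(x)\,\sigma^{(l)}(\langle p_i,\bar x\rangle),$$

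where the $p_i$ are distinct and the polynomials $Q_{il}$ are not all zero. Moreover $\mathbb E_\mu\nabla^nF=0$ for all $n\ge2r$. The function $z\mapsto\mathbb E_\mu F(z+X)$ is real analytic, so it is a polynomial. This remains true if we differentiate $F$.

*Step 2. Reduction to one variable.* Fix the direction $a$ of a nonzero term. For every other direction $a'$ that occurs, apply a high power of $\partial_e$ with $e\perp a'$ and $\langle e,a\rangle\ne0$. This removes the terms of direction $a'$. In the terms of direction $a$, it multiplies the coefficient of the highest derivative of $\sigma$ by a nonzero number.

Next differentiate orthogonally to $a$ until the coefficients depend only on $t=\langle a,x\rangle$ but do not all vanish. Finally differentiate many times along $a$. We arrive at

$$G(t)=\sum_i\sum_{l\ge l_0}\tilde Q_{il}(t)\,\sigma^{(l)}(\omega_it+\theta_i),$$

with distinct pairs $(\omega_i,\theta_i)$, all $\omega_i>0$, and coefficients that are not all zero. The function $G$ decays exponentially. Thus the polynomial $z\mapsto\mathbb E_\mu G(z+\langle a,X\rangle)$ is integrable, and so it is zero. It follows that the Fourier transform of $G$ vanishes near the origin. That transform is analytic, so $G=0$.

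*Step 3. Poles.* Among the indices with a nonzero coefficient, choose $i$ with the largest $\omega_i$. Let the poles of $\sigma^{(l_0)}$ be the odd multiples of $\zeta$, and consider the points $(P\zeta-\theta_i)/\omega_i$ for odd primes $P$.

If another term $j$ has a pole at such a point, then $\theta_j/\omega_j=\theta_i/\omega_i$ and $P\omega_j/\omega_i$ is an integer. The pairs are distinct, so $\omega_j<\omega_i$, and this can happen for at most one $P$. The top coefficient $\tilde Q_{il}$ has finitely many zeros. Hence $G$ has a pole, a contradiction. ∎

Let $\mathcal H=\bigoplus_{n=2r}^{n_1}S^{n-r}$. Unfolding the tensors $\mathbb E\nabla^nh$, $2r\le n\le n_1$, gives a linear map $H[h]:\mathcal H\to S^r$. By (D2),

$$\|H[h]\|\le C\|h\|_\mu.\tag{3.1}$$

For our network, $H:=H[f]=\sum_cH_c$, where

$$H_c=\sum_{i\in c}b_i\,a_i^{\otimes r}\psi_i^T,\qquad\psi_i=\Big(\|w_i\|^n\,\mathbb E\sigma^{(n)}(\langle p_i,\bar X\rangle)\,a_i^{\otimes(n-r)}\Big)_n.$$

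Fix $\Lambda=CB\ge1$ with $\|H_c\|\le\Lambda$ for all $c$.

Within a cluster we have $\|\sum\lambda_ia_i^{\otimes n}\|\le C\|\sum\lambda_ia_i^{\otimes(n-r)}\|$ for $2r\le n\le n_1$. Indeed, if the second tensor is $\nu(y^{\otimes(n-r)})$ as in (2.4), the first is $\nu(y^{\otimes n}/\|y\|^r)$, and Lemma 2.1 applies. Lemma 3.1 therefore gives, for all real $\lambda_i$,

$$\Big\|\sum_{i\in c}\lambda_i\delta_{p_i}\Big\|_*\le C\Big\|\sum_{i\in c}\lambda_i\psi_i\Big\|.\tag{3.2}$$

## 4 Identification of directions

In this section we are given an arbitrary approximation $\hat H$ of $H$ and a number $\tau_0\in(0,1)$. The error $\|\hat H-H\|$ is unknown and need not be small. The numbers $\tau=2^j\tau_0$, $j\ge0$, are called *levels*. For a cluster $c$ and a level $\tau$, put

$$\Theta_{c,\tau}=\tau(\tau^2I+H_cH_c^T)^{-1/2},\tag{4.1}$$

$$s_{c,\tau}(u)=\|\Theta_{c,\tau}u^{\otimes r}\|=\min_\phi\big(\|H_c\phi-u^{\otimes r}\|^2+\tau^2\|\phi\|^2\big)^{1/2}.\tag{4.2}$$

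A small value of $s_{c,\tau}(a_i)$ means that the direction $a_i$ is clearly visible above noise of size $\tau$. On the unit sphere, $s_{c,\tau}$ is $r$-Lipschitz and takes values in $[\tau_0/(2\Lambda),1]$. It is at least $2^{-1/2}$ if $\tau\ge\Lambda$, so the algorithms use only the levels below $\Lambda$.

**Theorem 4.1.** *There is a constant $s_0\in(0,1/2)$ with the following property. In time polynomial in $dB/\tau_0$, Algorithms 4.1–4.3 compute a list $\mathcal U$ of vectors of norm at most $2$. With probability at least $1-\tau_0$, there are levels $\tau_c\le2\Lambda$ such that*

$$\sum_c\tau_c^2\le C\|\hat H-H\|^2+m\tau_0^2\tag{4.3}$$

*and the following holds. Put $s_i=s_{c,\tau_c}(a_i)$ for $i\in c$, and $\mathcal I=\{i:s_i\le s_0\}$. Then there are $v_i\in\mathcal U$, $i\in\mathcal I$, with*

$$\|v_i-a_i\|\le8s_i^{1/(12M)},\tag{4.4}$$

$$\sum_{c:\,\tau_c=\tau}\ \sum_{i\in c\cap\mathcal I}\langle v_i,e\rangle^{2K+2}\le C\qquad\text{for all levels }\tau\text{ and all }\|e\|=1.\tag{4.5}$$

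Property (4.5) is needed because many small errors $v_i-a_i$ could otherwise point the same way and add up to a large error in the function.

### 4.1 The principal subspace

For a self-adjoint operator $Q$ on $S^r$ with eigenvalues $q_j$ and orthonormal eigenvectors $Z_j$, put $\mathcal V(Q)=\sum_jq_jZ_j^2$. This partial trace is linear and monotone in $Q$.

> **Algorithm 4.1.**
> - Minimize $\operatorname{tr}(\hat H^T(I-Q)\hat H)$ subject to $0\preceq Q\preceq I$ and $\mathcal V(Q)\preceq4MI$.
> - Let $\tilde{\mathcal A}$ be spanned by the eigenvectors of $Q$ with eigenvalue at least $1/2$. Put $\tilde P=P_{\tilde{\mathcal A}}$ and $\tilde H=\tilde P\hat H$.

By Lemma 2.2, $P_{\mathcal A}\preceq2\sum_cP_{\mathcal A_c^r}$. Every matrix in $\mathcal A_c^r$ has its range in $\mathcal A_c^{r/2}$, so $\mathcal V(P_{\mathcal A_c^r})\preceq MP_{\mathcal A_c^{r/2}}$. By (2.5), $P_{\mathcal A}$ is therefore feasible, and its value is at most $\|\hat H-H\|^2$. Since $\tilde P\preceq2Q$ and $I-\tilde P\preceq2(I-Q)$, we obtain, with $L^2=8M$ and $E=\tilde H-H$,

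$$\mathcal V(\tilde P)\preceq L^2I,\qquad\|E\|\le3\|\hat H-H\|.\tag{4.6}$$

Let $J_c'=\bigoplus_nJ_c^{n-r}$. Define the local error of a cluster by

$$e_c=\|EJ_c'\|+\|(I\otimes J_c^{r-1})^TE\|.$$

By (2.5), $\sum_ce_c^2\le8\|E\|^2$.

Define the computable function $\tilde s_\tau$ by (4.2), with $\tilde H$ in place of $H_c$. It is also $r$-Lipschitz. The minimizer $\phi$ in (4.2) lies in the row space of $H_c$, and $HJ_c'\phi=H_c\phi$. Using $J_c'\phi$ as a competitor gives

$$\tilde s_\tau(u)\le4s_{c,\tau}(u)\qquad\text{if }\tau\ge e_c.\tag{4.7}$$

### 4.2 A list of candidates

Near a collision the rank-one matrices of $\mathcal A$ are not stably isolated, so an ordinary Newton step is not available. We use a Newton step that branches. Let $D_u$ be the derivative of $y\mapsto y^{\otimes r}$ at $u$. Let $C_1$ be a large constant and then $\delta_0$ a small one.

> **Algorithm 4.2.**
> - Draw $d^C\log(2/\tau_0)$ standard Gaussian matrices in $\tilde{\mathcal A}$. Unfold the top eigenvector of each into a $d\times d^{r/2-1}$ matrix $U$, and record the top eigenvector of $UU^T$.
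> - For every level $\tau$, start from the recorded vectors and $\delta=\delta_0$. Repeat the next two steps while $\delta^2\ge\tau_0/\Lambda$.
>   - For each current vector $u$, form the ellipsoid $\mathcal Z$ of all $z$ with
>   $$\min_\phi\big(\|\tilde H\phi-u^{\otimes r}-D_uz\|^2+\tau^2\|\phi\|^2\big)+\delta^2\|z\|^2\le C_1\delta^4.$$
>   - Replace each $u$ by the vectors $u+z$, where $z$ runs through a $\frac12\delta^{3/2}$-net of the central section of $\mathcal Z$ along its $\min(M,d)$ longest axes. Then replace $\delta$ by $\delta^{3/2}$.
> - Let $\mathcal L$ consist of all nonzero vectors generated, normalized.

**Lemma 4.2.** *The list $\mathcal L$ has polynomial size. With probability at least $1-\tau_0$ the following holds. If $i\in c$, $e_c\le\tau<\Lambda$ and $s:=s_{c,\tau}(a_i)\le\delta_0/80$, then some $u\in\mathcal L$ satisfies $\varrho(u,a_i)\le4\sqrt s$.*

*Proof.* Each $\mathcal Z$ lies in a ball of radius $C\delta$, so its net needs at most $(C\delta^{-1/2})^M\le\delta^{-M}$ points. The exponents of the successive values of $\delta$ grow geometrically. Hence the product of these sizes is at most $(\Lambda/\tau_0)^C$.

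*Step 1. Initialization.* Write $a=a_i$. By (4.7), $Z=\tilde Pa^{\otimes r}$ is within $\delta_0/20$ of $a^{\otimes r}$. Let $W$ be a standard Gaussian in $\tilde{\mathcal A}$, and put $R=2L\sqrt{2\log(2D)}$. By (4.6) and (7.3), $\mathbb P(\|W\|_{\rm op}\le R)\ge1/2$.

Put $\lambda=20R/\delta_0$. By (7.4), the event $\|W-\lambda Z\|_{\rm op}\le R$ has probability at least $\frac12e^{-\lambda^2/2}\ge d^{-C}$. On this event $\|W/\lambda-a^{\otimes r}\|_{\rm op}\le\delta_0/10$. Two applications of Lemma 7.1 show that the recorded vector is within $\delta_0$ of $\pm a$. With probability at least $1-\tau_0$, this happens in some trial for every relevant $i$. As $r$ is even, we may assume that the sign is $+$.

*Step 2. Refinement.* Suppose that $\|u-a\|\le\delta$ and $\delta^2\ge4s$. Then the loop has not ended, because $s\ge\tau_0/(2\Lambda)$. By (4.7) and Taylor's formula, $a-u\in\mathcal Z$.

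For every $z\in\mathcal Z$ we have $\|z\|\le C\delta$, and there is $\phi$ with

$$\|H\phi+E\phi-(u+z)^{\otimes r}\|\le C\delta^2,\qquad\tau\|\phi\|\le C\delta^2.$$

Contract the first relation with $Q=J_c^{r-1}a^{\otimes(r-1)}$. The term $H\phi$ becomes a vector in $A_c=\operatorname{span}\{a_j:j\in c\}$. The term $E\phi$ becomes a vector of norm at most $e_c\|\phi\|\le C\delta^2$. The last term becomes $Q(u+z)\,(u+z)$, and $Q(u+z)\ge1/2$ because $Q(a)=1$.

Thus the whole ellipsoid $u+\mathcal Z$ lies within $C\delta^2$ of $A_c$. Since $\dim A_c\le M$, at most $M$ of its semi-axes exceed $C\delta^2$. Consequently one of the new vectors is within $\frac12\delta^{3/2}+C\delta^2\le\delta^{3/2}$ of $a$.

The induction continues until $\delta<2\sqrt s$. Normalization at most doubles the error. ∎

### 4.3 Selection of candidates

Put $\Delta=\Delta_0/4$. The next lemma will bound the number of false candidates.

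**Lemma 4.3.** *Let $u_j$ be finitely many unit vectors with mutual distances at least $\Delta$. Suppose that $\operatorname{dist}(u_j^{\otimes r},\tilde{\mathcal A})\le\alpha$, where $\alpha$ is below a small constant. Then there are unit vectors $\xi_j\in\mathbb R^D$ with $\|\xi_j-u_j^{\otimes r/2}\|\le2\alpha$ and $\sum_j\xi_j\xi_j^T\preceq CI$.*

*Proof.* Let $Z_j=\tilde Pu_j^{\otimes r}$, with top eigenvalue $\lambda_j$ and top eigenvector $\xi_j$. By Lemma 7.1, $\lambda_j\ge3/4$ and $\|\xi_j-u_j^{\otimes r/2}\|\le2\alpha$. Hence $\|Z_j-\xi_j\xi_j^T\|\le5\alpha$, and the $\xi_j$ are $\Delta/2$-separated. Put $V^2=\|\sum_j\xi_j\xi_j^T\|_{\rm op}$.

For a unit vector $e\in\mathbb R^D$, consider the map $R_e:Z\mapsto(\tilde PZ)e$ on $D\times D$ matrices. By (4.6), $\|R_e\|\le L$. Put $\kappa=1/(16L^2)$. The left singular vectors of $R_e$ with singular value above $\kappa\Delta/16$ span a space of bounded dimension.

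We have $\|R_eZ_j-\langle\xi_j,e\rangle\xi_j\|\le5\alpha$. So every $\xi_j$ with $|\langle\xi_j,e\rangle|\ge\kappa$ is within $\Delta/16+5\alpha/\kappa\le\Delta/8$ of that space. By separation and a volume bound, there are at most $N_0$ such indices, for a constant $N_0$.

Take $e=\xi_l$ here. It follows that the Gram matrix of the tensors $\xi_j^{\otimes3}$ has absolute row sums, and hence spectral norm, at most $N_0+\kappa V^2$. For a general $e$,

$$\lambda_j\langle\xi_j,e\rangle=\langle\xi_j,R_e(\xi_j\xi_j^T)\rangle+\langle R_e^T\xi_j,Z_j-\xi_j\xi_j^T\rangle.$$

Taking $\ell_2$-norms in $j$ and the supremum over $e$, we get

$$\tfrac34V\le L\sqrt{N_0+\kappa V^2}+5\alpha LV\le L\sqrt{N_0}+\tfrac12V.\qquad∎$$

Let $\mathcal M$ be the set of tensors in $S^{2K}$ whose square unfolding is positive semidefinite with trace one. For $T\in\mathcal M$ the form $T(y)$ is convex, because its second derivative along $z$ is a positive multiple of $\langle T,(y^{\otimes(K-1)}\otimes z)^{\otimes2}\rangle\ge0$. The program below is therefore convex, and a semidefinite program separates its constraints.

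Let $t_0$ be a small constant power of two. The *radii* are the powers of two in $[\tau_0/(2\Lambda),t_0]$.

> **Algorithm 4.3.** For every level $\tau$ and radius $t$:
> - Let $\mathcal S_{\tau,t}$ be a maximal subset of $\{u\in\mathcal L:\tilde s_\tau(u)\le t^{4M}\}$ with mutual distances above $2t$.
> - Discard every $u$ whose $\Delta$-ball contains more than $M$ points of $\mathcal S_{\tau,t}$.
> - For the remaining $u$, maximize $\sum_u\pi_u$ over $\pi_u\in[0,1]$ and $y_u\in\mathbb R^d$, subject to
> $$\|y_u-\pi_uu\|\le\pi_ut,\qquad\sum_uT(y_u)\le K\quad\text{for all }T\in\mathcal M.$$
> - Put $\mathcal U_{\tau,t}=\{\pm y_u/\pi_u:\pi_u\ge1/2\}$.
>
> Return the union $\mathcal U$ of these sets.

*Proof of Theorem 4.1. Step 1. False candidates.* Fix $\tau$ and $t$. Call $u\in\mathcal S_{\tau,t}$ *true* if it is within $t$ of some $a_i$, and *false* otherwise. Different true points belong to different neurons.

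Let $N(x)$ be the number of singular values of $E$ above $x$. Write $E=E'+E''$, where $\operatorname{rank}E'=N(\tau t^{-2M})$ and $\|E''\|_{\rm op}\le\tau t^{-2M}$. Let $W$ be the range of $(I-P_{\mathcal A})E'$.

Each $u\in\mathcal S_{\tau,t}$ admits $\phi$ with $\|\tilde H\phi-u^{\otimes r}\|\le t^{4M}$ and $\|\phi\|\le t^{4M}/\tau$. Hence $(I-P_{\mathcal A})u^{\otimes r}$ is within $2t^{2M}$ of $W$. If $u$ is false, Lemma 2.3 gives $\|P_Wu^{\otimes r}\|\ge t^M/C$, provided that $t_0$ is small.

Apply Lemma 4.3 with $\alpha=t^{4M}$ to a $\Delta$-separated set of false points. The resulting vectors still satisfy $\|P_W(\xi_j\xi_j^T)\|\ge t^M/C$. On the other hand, $\sum_j\langle\xi_j,Z\xi_j\rangle^2\le\sum_j\|Z\xi_j\|^2\le C\|Z\|^2$ for every matrix $Z$. Summing over an orthonormal basis of $W$ shows that the set has at most

$$N_{\tau,t}=Ct^{-2M}N(\tau t^{-2M})$$

elements. Summing the geometric series over $\tau$ for each singular value, and then over $t$, gives

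$$\sum_{\tau,t}\tau^2N_{\tau,t}\le C\sum_tt^{2M}\|E\|^2\le C\|E\|^2.\tag{4.8}$$

*Step 2. Lost neurons.* Call $i$ *lost* at $(\tau,t)$ if some $u\in\mathcal S_{\tau,t}$ is within $3t$ of $a_i$, but no element of $\mathcal U_{\tau,t}$ is within $4t$. Then either $u$ was discarded or $\pi_u<1/2$.

If $u$ was discarded, (2.3) shows that its $\Delta$-ball contains a false point. The false points are covered by at most $N_{\tau,t}$ balls of radius $\Delta$, and $a_i$ is within $2\Delta+3t\le\Delta_0$ of one of their centres. This accounts for at most $MN_{\tau,t}$ neurons.

At most $MN_{\tau,t}$ false points survive the discarding, as one sees from a maximal $\Delta$-separated subset of the survivors. For a surviving true point put $\pi_u=1$ and $y_u=\pm a_i$, where $i$ is its neuron. For a false one put $\pi_u=0$ and $y_u=0$. This choice is feasible by (1.3). Hence the optimum satisfies $\sum_u(1-\pi_u)\le MN_{\tau,t}$, and at most $2MN_{\tau,t}$ points have $\pi_u<1/2$. By (2.3), at most $3M^2N_{\tau,t}$ neurons are lost in total.

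*Step 3. Choice of the levels.* Let $\tau_c$ be the least level $\tau$ such that either $\tau\ge\Lambda$, or $\tau\ge e_c$ and no neuron of $c$ is lost at any $(\tau,t)$. If $\tau_c>\max(\tau_0,2e_c)$, then a neuron of $c$ is lost at level $\tau_c/2$. Therefore

$$\sum_c\tau_c^2\le m\tau_0^2+4\sum_ce_c^2+12M^2\sum_{\tau,t}\tau^2N_{\tau,t}.$$

Together with (4.6) and (4.8), this proves (4.3).

Put $s_0=t_0^{12M}$ and let $i\in c\cap\mathcal I$. Then $e_c\le\tau_c<\Lambda$. Let $t_i$ be the least radius with $t_i^{12M}\ge s_i$. Lemma 4.2 gives $u\in\mathcal L$ with $\varrho(u,a_i)\le4t_i^{6M}\le t_i$. By (4.7),

$$\tilde s_{\tau_c}(u)\le4t_i^{12M}+4rt_i^{6M}\le t_i^{4M}.$$

So $\mathcal S_{\tau_c,t_i}$ has a point within $3t_i$ of $a_i$. Since $i$ is not lost, there is $v_i\in\mathcal U_{\tau_c,t_i}$ with $\|v_i-a_i\|\le4t_i$. This proves (4.4).

*Step 4. Crowding.* Since $e^{\otimes2K}\in\mathcal M$, we have $\sum_{v\in\mathcal U_{\tau,t}}\langle v,e\rangle^{2K}\le C$. By (2.3), each such $v$ serves at most $M$ neurons. Writing $v_i=a_i+(v_i-a_i)$ gives

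$$\langle v_i,e\rangle^{2K+2}\le C\langle a_i,e\rangle^{2K}+Ct_i^2\langle v_i,e\rangle^{2K}.$$

By (2.2), the sum over one level is at most $C+C\sum_tt^2\le C$. This proves (4.5). ∎

## 5 Recovering the network

The *features of degree $k$* associated with $\mathcal U$ are the functions

$$x^\alpha\qquad\text{and}\qquad x^\alpha\sigma^{(l)}(\omega\langle v,x\rangle+\theta),\tag{5.1}$$

where $|\alpha|,l\le k$, $v\in\mathcal U$ and $|\omega|,|\theta|\le K$.

**Theorem 5.1.** *For every $\eta>0$ there is $k=k(\eta,\sigma,K,\beta)$ with the following property. Under the conclusions of Theorem 4.1, there is a combination $F$ of polynomially many features of degree $k$, with polynomially bounded coefficients, such that*

$$\|f-F\|_\mu^2\le C\eta^2\sum_c\tau_c^2.$$

*The constant $C$ does not depend on $\eta$.*

*Proof. Step 1. Splitting a cluster.* Fix $c$ and put $\kappa=1/(16rMK)$. Link $i,i'\in c$ if $\|p_i-p_{i'}\|\le\kappa\max(s_i,s_{i'})$. Let $G$ be a connected component, and let $j\in G$ have the largest $s_j$. We claim that $\nu_G=\sum_{i\in G}b_i\delta_{p_i}$ satisfies

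$$\|\nu_G\|_*\le C\tau_cs_j^{-M}.\tag{5.2}$$

For $i\in G$ we have $\|p_i-p_j\|\le s_j/(16rK)$. Since $\|w/\|w\|-a_j\|\le2K\|w-w_j\|$, this implies $s_i\ge s_j/2$. The other parameters of the cluster are therefore more than $\kappa s_j/2$ away from those of $G$.

Choose a smooth cutoff $\chi(p)$ that equals one at the parameters of $G$ and vanishes outside their $\kappa s_j/2$-neighbourhood. We can arrange that its directional derivatives of order $l<M$ are at most $Cs_j^{-l}$.

Put $q=s_j^{-1}\Theta_{c,\tau_c}^2a_j^{\otimes r}$. By (4.1) and (4.2),

$$\|q\|\le1,\qquad q(a_j)=s_j,\qquad\|H_c^Tq\|\le\tau_c.$$

By (3.2), the measure $\nu'=\sum_{i\in c}b_iq(a_i)\delta_{p_i}$ satisfies $\|\nu'\|_*\le C\tau_c$.

On the support of $\chi$ we have $q(w/\|w\|)\ge s_j/2$. So the derivatives of $\zeta(p)=\chi(p)/q(w/\|w\|)$ of order less than $M$ are at most $Cs_j^{-M}$. Since $\nu_G=\zeta\nu'$, Lemma 2.1 applied to $\zeta(p)\,p^{\otimes l}$ gives (5.2).

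*Step 2. Removing the visible neurons.* For $i\in\mathcal I$ put $p_i^*=(\|w_i\|v_i,\theta_i)$, and let $k_0=M+12M^2$. An *elementary function* of $c$ is a parameter derivative

$$\partial_{e_1}\cdots\partial_{e_l}g_p(x)=\langle e_1,\bar x\rangle\cdots\langle e_l,\bar x\rangle\,\sigma^{(l)}(\langle p,\bar x\rangle).\tag{5.3}$$

Here $l\le k_0$, the $e$'s are unit vectors, and $p$ lies in the convex hull of the points $p_i$ and $p_i^*$ of the cluster.

If $j\notin\mathcal I$, then $s_j>s_0$. By (5.2) and Lemma 2.1, $\sum_{i\in G}b_ig_{p_i}$ is a mixture of mass $C\tau_c$ of elementary functions.

If $j\in\mathcal I$, let $T_p$ be the Taylor polynomial of degree $k_0-1$ of $p\mapsto g_p$ at $p_j^*$. Then $\sum_{i\in G}b_iT_{p_i}$ is a combination of features. On the convex hull of the parameters of $G$, (4.4) gives $\|p-p_j^*\|\le Cs_j^{1/(12M)}$. By the integral form of the remainder, every derivative of $g_p-T_p$ of order less than $M$ at such a point is a mixture of elementary functions of mass

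$$Cs_j^{(k_0-M)/(12M)}=Cs_j^M.$$

This cancels the loss in (5.2). Hence, by Lemma 2.1, $\sum_{i\in G}b_i(g_{p_i}-T_{p_i})$ is a mixture of mass $C\tau_c$.

We have shown that $f=F_1+\sum_cf_c$, where $F_1$ is a combination of features of degree $k_0$ and each $f_c$ is a mixture of mass $C\tau_c$ of the functions (5.3).

*Step 3. Polynomial approximation of the rest.* Put $N=2k_0+2K+2$, and let $\lambda>0$ be a small constant. By Theorem 7.2 there is a polynomial $P$ with

$$|(\sigma-P)^{(l)}(t)|\le\eta e^{\lambda|t|}\qquad(t\in\mathbb R,\ l\le k_0+N).$$

Replacing $\sigma$ by $P$ in the mixtures $f_c$ gives a polynomial $F_2$. The difference $R=\sum_cf_c-F_2$ is given by the same mixtures, with $\sigma-P$ in place of $\sigma$.

Let $A,A'$ be two such modified elementary functions, with weight vectors $w,w'$, from clusters $c,c'$. By the product rule, $\nabla^NA$ is a sum of boundedly many product tensors. Each has $w$ in all but at most $k_0$ positions. In the inner product of two such terms, $w$ therefore meets $w'$ in at least $2K+2$ positions. Hölder's inequality and (7.1) give

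$$|\mathbb E\langle\nabla^NA,\nabla^NA'\rangle|\le C\eta^2\langle w,w'\rangle^{2K+2}\le C\eta^2\Gamma_{cc'},\qquad\Gamma_{cc'}=\sum_{y,y'}\langle y,y'\rangle^{2K+2}.$$

Here $y$ runs over the vectors $a_i$ and $v_i$ of $c$, and $y'$ over those of $c'$. The second inequality follows by convexity.

By (2.2) and (4.5), $\sum_{c':\tau_{c'}=\tau}\Gamma_{cc'}\le C$ for every $c$ and every level $\tau$. Ordering each pair of clusters by level, we obtain

$$\mathbb E\|\nabla^NR\|^2\le C\eta^2\sum_{c,c'}\tau_c\tau_{c'}\Gamma_{cc'}\le C\eta^2\sum_c\tau_c\sum_{\tau\le\tau_c}\tau\le C\eta^2\sum_c\tau_c^2.$$

Choose a polynomial $F_3$ of degree less than $N$ with $\mathbb E\nabla^l(R-F_3)=0$ for all $l<N$. Its homogeneous parts are determined successively, starting from the top degree. Applying (D1) $N$ times, entry by entry, gives

$$\|R-F_3\|_\mu^2\le K^N\,\mathbb E\|\nabla^NR\|^2.$$

Put $F=F_1+F_2+F_3$ and $k=\max(N,\deg P)$. All coefficients are polynomially bounded, because $|b_i|\le B$, $\tau_c\le2\Lambda$, $m\le Kd^K$, and (7.1) bounds the moments of $X$. ∎

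## 6 The bootstrap

Let $\eta$ be a small constant multiple of $\gamma$, and take $k$ from Theorem 5.1. Let $\tau_0$ be a sufficiently high power of $\varepsilon/(dB)$.

> **Algorithm 6.1.** Put $\hat f_0=0$. For $0\le j<\lceil\log_2(2B/\varepsilon)\rceil$, using fresh samples in each step:
> - Estimate $H[\hat f_j]$ by averaging the derivatives of $\hat f_j$ over the inputs. Call the result $\hat H$.
> - Compute $\mathcal U$ from $\hat H$ by Algorithms 4.1–4.3.
> - Form the features (5.1), with $(\omega,\theta)$ on a grid of inverse polynomial mesh.
> - Let $\hat f_{j+1}$ be the least squares fit of $Y$ by these features, subject to a polynomial bound on the coefficients.
>
> Return the last fit.

*Proof of Theorem 1.1.* Fix $f\in\mathcal N(K,B)$ that attains the infimum up to $\varepsilon/8$. Put $\mathcal E=\|f-f_*\|_\mu$ and $\mathcal E_j=\|\hat f_j-f_*\|_\mu$.

There are polynomially many features. By (7.1), they and their derivatives up to order $n_1$ have bounded fourth moments. Apply Chebyshev's inequality to the entries of $\hat H$, to the empirical Gram matrix of the features, and to their empirical correlations with $Y$. With polynomially many samples, and with probability at least $1-\tau_0$ in each round, two things hold. First, $\|\hat H-H[\hat f_j]\|\le\tau_0$. Second, $\mathcal E_{j+1}^2$ is within $\tau_0^2$ of the smallest value over the permitted coefficients.

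By (3.1),

$$\|\hat H-H\|\le C(\mathcal E_j+\mathcal E)+\tau_0.$$

Theorems 4.1 and 5.1 provide a competitor $F$ for the least squares problem. Rounding its parameters $(\omega,\theta)$ to a fine enough grid changes it by at most $\tau_0$ in $L^2(\mu)$. Consequently

$$\mathcal E_{j+1}\le\mathcal E+C\eta(\mathcal E_j+\mathcal E)+Cd^K\tau_0.$$

The constant does not depend on $\eta$, so we may choose $\eta$ with $C\eta\le\gamma/4$. Since $\mathcal E_0\le B$, it follows that

$$\mathcal E_j\le4^{-j}B+\frac{1+\gamma/4}{1-\gamma/4}\,\mathcal E+Cd^K\tau_0.$$

The fraction is at most $1+\gamma$. For our choice of $\tau_0$, the last fit satisfies the asserted bound, and the total failure probability is at most $\varepsilon$. The degree $k$ is the same in every round and the list is computed afresh, so the total cost is polynomial. ∎

*Proof of Corollary 1.2.* Suppose that the atoms of a measure $\nu$ as in Lemma 2.1 are $\varepsilon/C$-separated. Testing $\nu$ on products of at most $M-1$ affine functions shows that

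$$\text{each atom has mass at most }C\varepsilon^{1-M}\|\nu\|_*\text{ in absolute value.}\tag{6.1}$$

Let $\tau$ be a high power of $\varepsilon/(dB)$. By Theorem 1.1 and (3.1), we can compute $\hat H$ with $\|\hat H-H\|\le\tau/9$. Run Section 4 with $\tau_0=\tau$. Then $e_c\le\tau$ for all $c$, and $N_{\tau,t}=0$ for all $t$, so there are no false points.

Take $q$ and $\nu'$ as in Step 1 of the proof of Theorem 5.1, for an arbitrary neuron $j$ and the level $\tau$. The atom at $p_j$ has mass $b_js_{c,\tau}(a_j)$, so (6.1) gives $s_{c,\tau}(a_j)\le C\tau\varepsilon^{-M}$. Let $t$ be the least radius with $t^{12M}\ge C\tau\varepsilon^{-M}$.

As in the proof of Theorem 4.1, every $a_i$ is within $3t$ of a point of $\mathcal S_{\tau,t}$, and this set has at most $m$ elements. For $6t<\varepsilon$, its points $\hat a_i$ therefore correspond one-to-one to the neurons. Using the sign symmetry, we may assume that $\|\hat a_i-a_i\|\le3t$.

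For $2r\le n\le n_1$, the tensors $a_i^{\otimes n}$ have smallest singular value at least $\varepsilon^M/C$, by Lemma 2.2, (2.4) and (6.1). Least squares with the tensors $\hat a_i^{\otimes n}$ thus recovers the coefficients

$$b_i\|w_i\|^n\,\mathbb E\sigma^{(n)}(\langle p_i,\bar X\rangle)$$

of $\mathbb E\nabla^nf$, with error at most $t$ times a fixed polynomial in $dB/\varepsilon$.

For each $i$, search a fine grid of triples $(b,\omega,\theta)$ in the ranges (1.2), and match these numbers with empirical values of $b\,\omega^n\,\mathbb E\sigma^{(n)}(\omega\langle\hat a_i,X\rangle+\theta)$. The grid point nearest the true triple has a mismatch of the same order, and hence so does the best one. Apply Lemma 3.1 to $b\delta_p-b_i\delta_{p_i}$, where $p=(\omega\hat a_i,\theta)$. It bounds $|b-b_i|$ and $\|bp-b_ip_i\|$ by $t$ times a fixed polynomial. As $|b_i|\ge\varepsilon$, the claim follows when $\tau$ is small enough. ∎

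*Proof of Corollary 1.3.* Let $\tilde\sigma$ be an antiderivative of $\sigma$. Replace each gated unit by the difference quotient

$$h^{-1}\big[\tilde\sigma(\langle w_i+hz_i,x\rangle+\theta_i)-\tilde\sigma(\langle w_i,x\rangle+\theta_i)\big].$$

For a small inverse polynomial $h$, this changes the function by at most $\varepsilon/4$ in $L^2(\mu)$. The Gram matrix in (1.3) then has norm at most $2K+1$. So the new network belongs to $\mathcal N(3K,B/h)$ for the admissible activation $\tilde\sigma$. Apply Theorem 1.1 with accuracy $\varepsilon/2$. ∎

## 7 Appendix

### 7.1 Concentration and interpolation

A Poincaré inequality implies exponential integrability of Lipschitz functions [BL]. Under (D1) there are thus $\lambda_0>0$ and $C$, depending only on $K$, with

$$\mathbb E\,e^{\lambda_0|\langle e,X\rangle|}\le C\qquad(\|e\|=1).\tag{7.1}$$

Let $h$ be smooth near the convex hull of $y_0,\dots,y_{M-1}$. Let $\Sigma_l$ be the standard $l$-simplex, with the uniform measure of mass $1/l!$. Kergin's interpolation formula [MM] states that, at each node $y=y_i$,

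$$h(y)=\sum_{l<M}\int_{\Sigma_l}\Big\langle\nabla^lh\Big(\sum_{j\le l}t_jy_j\Big),(y-y_0)\otimes\dots\otimes(y-y_{l-1})\Big\rangle dt.\tag{7.2}$$

### 7.2 Gaussian matrices and eigenvectors

For symmetric $D\times D$ matrices $Z_j$ and independent standard Gaussians $\gamma_j$, we have [T, Theorem 4.1.1]

$$\mathbb E\Big\|\sum_j\gamma_jZ_j\Big\|_{\rm op}\le\Big(2\log(2D)\,\Big\|\sum_jZ_j^2\Big\|_{\rm op}\Big)^{1/2}.\tag{7.3}$$

Let $W$ be a standard Gaussian vector and $\Omega=-\Omega$. Averaging the densities of the shifts by $z$ and $-z$ gives

$$\mathbb P(W-z\in\Omega)\ge e^{-\|z\|^2/2}\,\mathbb P(W\in\Omega).\tag{7.4}$$

**Lemma 7.1.** *Let $Z$ be symmetric, $\|\xi\|=1$ and $\|Z-\xi\xi^T\|_{\rm op}\le\alpha\le1/4$. Then the top eigenvalue $\lambda$ of $Z$ is at least $3/4$. A corresponding unit eigenvector $v$, suitably signed, satisfies $\|v-\xi\|\le2\alpha$.*

*Proof.* We have $\lambda\ge\langle\xi,Z\xi\rangle\ge3/4$. Projecting $\lambda v=Zv$ onto $\xi^\perp$ gives $\|P_{\xi^\perp}v\|\le4\alpha/3$. If $\langle v,\xi\rangle\ge0$, then $\|v-\xi\|\le\sqrt2\,\|P_{\xi^\perp}v\|$. ∎

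### 7.3 Weighted polynomial approximation

**Theorem 7.2** (Bernstein; see [Lu]). *Let $g\in C^n(\mathbb R)$ have polynomially growing derivatives, and let $\lambda,\eta>0$. There is a polynomial $P$ with $|(g-P)^{(l)}(t)|\le\eta e^{\lambda|t|}$ for all $t$ and all $l\le n$.*

The classical statement is the case $n=0$. The general case follows by approximating $g^{(n)}$ and integrating from the origin.
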